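# An Elementary Proof of the Aseev–Veliov Maximum Principle for Infinite-Horizon Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Aseev and Veliov proved that a locally weakly overtaking optimal process in an infinite-horizon problem with free final state satisfies the maximum principle in normal form, with the adjoint variable given by a Cauchy type formula. They assume local integrable bounds on the state derivatives of the data and an integrable bound on the sensitivity of the utility flow to the initial state. We give a short proof of this theorem under the same hypotheses. In particular, the data are only Lebesgue–Borel measurable in time and control, the control may be locally unbounded, and the utility integral may diverge. Both the convergence of the Cauchy type formula and the maximum condition are read off from one finite-horizon increment formula. Apart from basic calculus and integration, the proof uses only Carathéodory's existence theorem, Gronwall's inequality, and a measurable selection.

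**Keywords:** infinite horizon, Pontryagin maximum principle, overtaking optimality, increment formula, weak regularity assumptions.

## 1. INTRODUCTION

Models of economic growth lead to control problems on the half-line in which the initial state is prescribed and nothing is required of the state at infinity. Halkin [10] showed that the adjoint system and the maximum condition remain necessary in such problems. He also showed that the problem can be abnormal and that the adjoint variable need not tend to zero. An additional relation is therefore needed to single out the adjoint variable.

Aseev and Kryazhimskiy [3] found such a relation for problems with dominating discount. It expresses the adjoint variable as an integral over the future of the optimal process. Aseev and Veliov derived this formula by needle variations [4], and then established it under weak regularity assumptions [5, Theorem 3.1]; see also their survey [6]. The proof in [5] places the needle at a common point of approximate continuity of six functions. It expands the perturbed trajectory by the theorem on differentiability with respect to initial data, and estimates the error of this expansion on the half-line.

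Other routes to the formula are known. Belyakov [7] gives a short needle argument for data that are locally bounded and continuous in the control, under a uniform differentiability assumption on the payoff. Tauchnitz [16] uses simple needles for piecewise continuous controls. Aseev [1, 2] passes to finite-horizon problems whose terminal term is the conditional cost of the state. Khlopin [12, 13] combines finite-horizon necessary conditions with limit theorems for subdifferentials.

The purpose of this paper is to prove Theorem 3.1 of [5], with unchanged hypotheses, by more elementary means. We never linearize a trajectory. Instead, one integration by parts gives an increment formula for the functional on a finite interval. Applied to a change of the initial state, it shows that the integral defining the adjoint variable converges. Applied to a change of the control, it gives the maximum condition. The control is changed on any small subset of a set where the gain in the Hamiltonian is uniformly positive. Thus we need no points of approximate continuity, no theorem on differentiability of solutions, no subdifferentials, and no finite-horizon maximum principle.

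The individual devices are not new. Increment formulas of this kind go back to Rozonoer [14]. Adjoint solutions that vanish at a finite time, and their interpretation as gradients of the truncated payoff, appear in [7, 11, 12]. It is known in the finite-horizon theory that differentiability matters only along the reference control; see, e.g., [15]. From [5] we take the use of a measurable selection and the idea of carrying the perturbed state back to time zero. Our contribution is to combine these devices so that the linearization and the localization at a point become unnecessary.

Section 2 contains the setting and an estimate for trajectories. The theorem is proved in Section 3, where we also note that the proof works under an integrated form of the growth assumption. Section 4 illustrates this observation.

## 2. STATEMENT OF THE PROBLEM AND PRELIMINARY DISCUSSIONS

Problem $(P)$ is

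$$
\int_0^\infty f^0(t,x(t),u(t))\,dt\to\max,
$$

$$
\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad u(t)\in U(t). \tag{2.1}
$$

The state ranges over an open convex set $G\subset\mathbb R^n$ containing $x_0$. The functions $f$ and $f^0$ are defined on $[0,\infty)\times G\times\mathbb R^m$ and take values in $\mathbb R^n$ and $\mathbb R$, respectively. The standing hypotheses are those of [5]:

- For all $t$ outside a null set, which we disregard from now on, $f$ and $f^0$ are continuously differentiable in $x$ for every $u$.
- For each $x$, the functions $f,f^0,f_x,f^0_x$ are *LB measurable* in $(t,u)$, that is, measurable for the product of the Lebesgue and Borel $\sigma$-algebras.
- The sets $U(t)\subset\mathbb R^m$ are nonempty, and the graph of $U$ is LB measurable.

Approximation by simple functions shows that LB measurability survives the substitution of a measurable function $x(t)$. Substituting also a measurable $u(t)$ gives a Lebesgue measurable function of $t$. Extrema over closed balls in the state variable can be computed over points with rational coordinates relative to the center and radius, so they too are measurable. We use these facts without comment.

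A pair $(x,u)$ is *admissible* if $u$ is measurable, $x\colon[0,\infty)\to G$ is locally absolutely continuous, (2.1) holds, and $f^0(t,x(t),u(t))$ is locally integrable. Fix an admissible pair $(x_*,u_*)$ and put

$$
\Delta_T(x,u)=\int_0^T\big[f^0(t,x(t),u(t))-f^0(t,x_*(t),u_*(t))\big]\,dt .
$$

We write $|E|$ for Lebesgue measure and $\|y\|_T=\max_{0\le t\le T}\|y(t)\|$. The following is Definition 2.4 of [5], written with a lower limit.

**Definition 2.1.** *The pair $(x_*,u_*)$ is locally weakly overtaking optimal (LWOO) if, for some $\delta>0$,*

$$
\liminf_{T\to\infty}\Delta_T(x,u)\le 0
$$

*for all admissible pairs with $|\{t\colon u(t)\ne u_*(t)\}|\le\delta$.*

**Assumption (A1).** *For some continuous $\gamma\colon[0,\infty)\to(0,\infty)$ and some locally integrable $\varphi$, the balls $\|x-x_*(t)\|\le\gamma(t)$ lie in $G$, and for almost every $t$*

$$
\|f_x(t,x,u_*(t))\|+\|f^0_x(t,x,u_*(t))\|\le\varphi(t)\quad\text{whenever }\|x-x_*(t)\|\le\gamma(t).
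$$

Set $\gamma_T=\min_{[0,T]}\gamma$ and $K_T=\exp\int_0^T\varphi(t)\,dt$. The Hamilton–Pontryagin function in normal form is

$$
\mathcal H(t,x,u,\psi)=f^0(t,x,u)+\langle\psi,f(t,x,u)\rangle .
$$

Besides Gronwall's inequality, we use two classical results.

*Carathéodory's theorem* [9, §1]. Let $B$ be a closed ball. Let $F(t,y)$, defined on $[0,T]\times B$, be measurable in $t$, continuous in $y$, and bounded in norm by an integrable function of $t$. Then a solution of $\dot y=F(t,y)$ passes through each point of $[0,T]\times\operatorname{int}B$. It continues in each direction until $t$ reaches an end of $[0,T]$ or $y$ reaches the boundary of $B$.

*The selection theorem* [8, Theorems III.22, III.23]. The projection $\Omega$ of an LB measurable set $\Gamma\subset[0,\infty)\times\mathbb R^m$ onto the time axis is Lebesgue measurable. There is a Lebesgue measurable $v\colon\Omega\to\mathbb R^m$ with $(t,v(t))\in\Gamma$ for all $t\in\Omega$.

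**Lemma 2.1.** *Assume* (A1). *Let $h\colon[0,T]\times G\to\mathbb R^n$ be measurable in $t$ and continuous in $x$, with $\|h(t,x)\|\le\mu(t)$ for $\|x-x_*(t)\|\le\gamma(t)$. If $s\in[0,T]$ and*

$$
\rho:=K_T\Big(\|\xi-x_*(s)\|+\int_0^T\mu(t)\,dt\Big)<\gamma_T,
$$

*then the problem*

$$
\dot x=f(t,x,u_*(t))+h(t,x),\qquad x(s)=\xi,
$$

*has a solution on $[0,T]$ with $\|x-x_*\|_T\le\rho$. For $h=0$ the solution is unique.*

**Proof.** Write the equation in terms of $y=x-x_*$. On the ball $\|y\|\le\gamma_T$ its right-hand side has norm at most $\varphi(t)\|y\|+\mu(t)$. By Gronwall's inequality, applied forward and backward from $s$, every solution satisfies $\|y(t)\|\le\rho$ as long as it remains in this ball. So no solution reaches the boundary, and Carathéodory's theorem gives one on all of $[0,T]$. For $h=0$ the right-hand side is $\varphi(t)$-Lipschitz on the ball, which gives uniqueness. □

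## 3. MAXIMUM PRINCIPLE

The growth assumption of [5] is as follows.

**Assumption (A2).** *There are $\beta>0$ and an integrable $\lambda\colon[0,\infty)\to[0,\infty)$ with the following property. For each $\zeta\in G$ with $\|\zeta-x_0\|<\beta$, the problem $\dot x=f(t,x,u_*(t))$, $x(0)=\zeta$, has a solution $x(\zeta;\cdot)\colon[0,\infty)\to G$, and for almost every $t$*

$$
\big|\langle f^0_x(t,x,u_*(t)),\,x(\zeta;t)-x_*(t)\rangle\big|\le\|\zeta-x_0\|\,\lambda(t)
$$

*for all $x$ in the segment joining $x_*(t)$ to $x(\zeta;t)$.*

Decreasing $\beta$, we may suppose that the ball $\|\zeta-x_0\|<\beta$ lies in $G$. Put $D_T(\zeta)=\Delta_T(x(\zeta;\cdot),u_*)$. By (A2) and the mean value theorem, the integrand of $D_T(\zeta)$ is at most $\|\zeta-x_0\|\lambda(t)$ in absolute value. Hence

$$
|D_{T'}(\zeta)-D_T(\zeta)|\le\|\zeta-x_0\|\int_T^{T'}\lambda(t)\,dt,\qquad T'\ge T. \tag{3.1}
$$

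Let $Z_*$ be the fundamental matrix of $\dot z=-[f_x(t,x_*(t),u_*(t))]^*z$ with $Z_*(0)=I$. It exists by (A1). Define

$$
b(t)=Z_*(t)^{-1}f^0_x(t,x_*(t),u_*(t)),\qquad \psi_T(t)=Z_*(t)\int_t^T b(s)\,ds .
$$

Differentiation shows that $\psi_T$ solves the adjoint system

$$
\dot\psi(t)=-\mathcal H_x(t,x_*(t),u_*(t),\psi(t)), \tag{3.2}
$$

and $\psi_T(T)=0$. The next lemma is the increment formula on which the proof rests.

**Lemma 3.1.** *Assume* (A1) *and fix $T>0$. Let $x$ solve $\dot x=f(t,x,u(t))$ on $[0,T]$, where $u$ is measurable and $f^0(t,x(t),u(t))$ is integrable. Suppose that $r:=\|x-x_*\|_T\le\gamma_T$. Then*

$$
\Delta_T(x,u)=\langle\psi_T(0),x(0)-x_0\rangle+\int_0^T\big[\mathcal H(t,x,u,\psi_T)-\mathcal H(t,x,u_*,\psi_T)\big]dt+R, \tag{3.3}
$$

*where $R=o(r)$ as $r\to0$, uniformly over all such pairs $(x,u)$.*

**Proof.** Put $y=x-x_*$ and $H(t,x,u)=\mathcal H(t,x,u,\psi_T(t))$. Along either pair, $f^0$ equals $H$ minus the scalar product of $\psi_T$ with the velocity. Therefore

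$$
\Delta_T(x,u)=\int_0^T\big[H(t,x,u)-H(t,x_*,u_*)\big]dt-\int_0^T\langle\psi_T,\dot y\rangle\,dt .
$$

Integrate the last term by parts, using (3.2) and $\psi_T(T)=0$. This gives (3.3) with

$$
R=\int_0^T\big[H(t,x_*+y,u_*)-H(t,x_*,u_*)-\langle H_x(t,x_*,u_*),y\rangle\big]dt .
$$

By the mean value theorem,

$$
|R|\le r\int_0^T\max_{\|z\|\le r}\big\|H_x(t,x_*(t)+z,u_*(t))-H_x(t,x_*(t),u_*(t))\big\|\,dt .
$$

The integrand depends on $(x,u)$ only through $r$. It tends to zero almost everywhere as $r\to0$ and is bounded by $2(1+\|\psi_T\|_T)\varphi(t)$. Dominated convergence finishes the proof. □

**Lemma 3.2.** *Under* (A1) *and* (A2), *$\|b(t)\|\le\lambda(t)$ almost everywhere.*

**Proof.** For $\zeta$ near $x_0$, Lemma 2.1 gives $\|x(\zeta;\cdot)-x_*\|_T\le K_T\|\zeta-x_0\|$. So (3.3) with $u=u_*$ reads

$$
D_T(\zeta)=\langle\psi_T(0),\zeta-x_0\rangle+o(\|\zeta-x_0\|).
$$

Insert this expansion, for $T$ and for $T'$, into (3.1), and let $\zeta\to x_0$ along an arbitrary direction. We obtain

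$$
\Big\|\int_T^{T'}b(t)\,dt\Big\|=\|\psi_{T'}(0)-\psi_T(0)\|\le\int_T^{T'}\lambda(t)\,dt. \tag{3.4}
$$

Now divide by $T'-T$ and let $T'\downarrow T$. □

Consequently, the integral in the Cauchy type formula

$$
\psi(t)=Z_*(t)\int_t^\infty Z_*(s)^{-1}f^0_x(s,x_*(s),u_*(s))\,ds \tag{3.5}
$$

converges absolutely. Moreover,

$$
\psi(t)-\psi_T(t)=Z_*(t)\int_T^\infty b(s)\,ds. \tag{3.6}
$$

In particular, $\psi_T\to\psi$ uniformly on bounded intervals as $T\to\infty$.

**Theorem 3.1** (Aseev and Veliov [5]). *Suppose that the admissible pair $(x_*,u_*)$ is LWOO in problem $(P)$ and satisfies* (A1) *and* (A2). *Then the function $\psi$ given by* (3.5) *has the following properties:*

(i) *it is locally absolutely continuous and solves the adjoint system* (3.2);

(ii) *for almost every $t\ge0$,*

$$
\mathcal H(t,x_*(t),u_*(t),\psi(t))=\sup_{u\in U(t)}\mathcal H(t,x_*(t),u,\psi(t)).
$$

**Proof.** By (3.6), $\psi$ differs from $\psi_T$ by a solution of the homogeneous equation, so (i) holds. Suppose that (ii) is false.

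*Step 1: a set of uniform gain.* Apply the selection theorem to

$$
\Gamma=\big\{(t,u)\colon u\in U(t),\ \mathcal H(t,x_*(t),u,\psi(t))>\mathcal H(t,x_*(t),u_*(t),\psi(t))\big\}.
$$

Its projection $\Omega$ is the set where (ii) fails, so $|\Omega|>0$. Let $v$ be a measurable selection, and for $t\in\Omega$ put

$$
g(t,x)=f(t,x,v(t))-f(t,x,u_*(t)),\qquad g^0(t,x)=f^0(t,x,v(t))-f^0(t,x,u_*(t)).
$$

For an integer $N\ge1$, let $\Omega_N$ be the measurable set of those $t\in\Omega\cap[0,N]$ for which

$$
\|g(t,x)\|+|g^0(t,x)|\le N\quad\text{whenever }\|x-x_*(t)\|\le\gamma(t), \tag{3.7}
$$

$$
g^0(t,x)+\langle\psi(t),g(t,x)\rangle\ge\frac1N\quad\text{whenever }\|x-x_*(t)\|\le\frac{\gamma(t)}N. \tag{3.8}
$$

Both left-hand sides are continuous in $x$, and the second is positive at $x=x_*(t)$. Hence the sets $\Omega_N$ cover $\Omega$. Fix $N$ with $|\Omega_N|>0$. By (3.6), we can then fix $T\ge N$ so large that

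$$
c:=\frac1N-N\|\psi-\psi_T\|_N-NK_N^2\int_T^\infty\lambda(t)\,dt>0. \tag{3.9}
$$

*Step 2: the competing pair.* Below, $\alpha>0$ is sufficiently small. Take any measurable $E\subset\Omega_N$ with $|E|=\alpha$. Let $u_\alpha=v$ on $E$ and $u_\alpha=u_*$ elsewhere.

Apply Lemma 2.1 on $[0,N]$, with $h=g$ for $t\in E$, $h=0$ otherwise, and $\mu=N\mathbf 1_E$. It gives a trajectory $x_\alpha$ of the control $u_\alpha$ with

$$
x_\alpha(0)=x_0,\qquad\|x_\alpha-x_*\|_N\le NK_N\alpha .
$$

Apply the lemma again, with $h=0$, $s=N$, and $\xi=x_\alpha(N)$. It gives a trajectory of the control $u_*$ that ends at $x_\alpha(N)$ and starts at a point $\zeta_\alpha$ with

$$
\|\zeta_\alpha-x_0\|\le NK_N^2\alpha<\beta. \tag{3.10}
$$

By uniqueness, this trajectory coincides with $x(\zeta_\alpha;\cdot)$ on $[0,N]$. We may therefore continue $x_\alpha$ by setting $x_\alpha(t)=x(\zeta_\alpha;t)$ for $t\ge N$.

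The pair $(x_\alpha,u_\alpha)$ is admissible. Indeed, its utility flow differs from that of $(x_*,u_*)$ by at most $N+\varphi\gamma$ on $[0,N]$, and by at most $\beta\lambda$ afterwards. Finally, Lemma 2.1 gives $\|x(\zeta_\alpha;\cdot)-x_*\|_T\le K_T\|\zeta_\alpha-x_0\|$, so $\|x_\alpha-x_*\|_T=O(\alpha)$.

*Step 3: comparison.* By (3.3), (3.7), and (3.8),

$$
\Delta_T(x_\alpha,u_\alpha)=\int_E\big[g^0(t,x_\alpha)+\langle\psi_T,g(t,x_\alpha)\rangle\big]dt+o(\alpha)\ge\Big(\frac1N-N\|\psi-\psi_T\|_N\Big)\alpha+o(\alpha).
$$

By (3.1) and (3.10), for every $T'\ge T$,

$$
\Delta_{T'}(x_\alpha,u_\alpha)-\Delta_T(x_\alpha,u_\alpha)=D_{T'}(\zeta_\alpha)-D_T(\zeta_\alpha)\ge-\alpha NK_N^2\int_T^\infty\lambda(t)\,dt .
$$

Adding these inequalities, we obtain

$$
\inf_{T'\ge T}\Delta_{T'}(x_\alpha,u_\alpha)\ge c\alpha+o(\alpha).
$$

The right-hand side is positive for small $\alpha\le\delta$. This contradicts Definition 2.1. □

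The proof uses only an integrated consequence of (A2), and so it also gives the following statement. A related hypothesis is used in [7] for more regular data.

**Corollary 3.1.** *Let $(x_*,u_*)$ be LWOO and satisfy* (A1). *Suppose that, for all $\zeta$ in a neighborhood of $x_0$, the solution $x(\zeta;\cdot)$ exists in $G$ on $[0,\infty)$, the function $f^0(t,x(\zeta;t),u_*(t))$ is locally integrable, and*

$$
|D_{T'}(\zeta)-D_T(\zeta)|\le\omega(T)\|\zeta-x_0\|,\qquad T'\ge T>0, \tag{3.11}
$$

*where $\omega(T)\to0$ as $T\to\infty$. Then* (3.5) *converges as an improper integral, and* (i) *and* (ii) *hold.*

**Proof.** The derivation of (3.4) now gives $\|\int_T^{T'}b(t)\,dt\|\le\omega(T)$. Hence (3.5) converges by Cauchy's criterion, and (3.6) holds. Repeat the proof of Theorem 3.1 with $\omega(T)$ in place of $\int_T^\infty\lambda(t)\,dt$. The local integrability beyond time $N$, needed in Step 2, is now a hypothesis. □

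## 4. EXAMPLE

A firm holds a net position $x(t)\in\mathbb R$ in an asset whose return $a(t)=(\sin t)/t$ oscillates with decreasing amplitude. Adjusting the position carries a quadratic cost and a fixed cost $\kappa>0$:

$$
\int_0^\infty\Big[a(t)x(t)-\frac{u(t)^2}2-\kappa\mathbf 1_{\{u(t)\ne0\}}\Big]dt\to\max,\qquad \dot x=u\in\mathbb R,\quad x(0)=x_0 .
$$

The integrand is discontinuous in the control. Every admissible pair satisfies (A1) with $\gamma=\varphi=1$. Assumption (A2) fails, since it would require $\lambda\ge|a|$. However,

$$
D_{T'}(\zeta)-D_T(\zeta)=(\zeta-x_0)\int_T^{T'}a(t)\,dt,
$$

so (3.11) holds with $\omega(T)=2/T$. Corollary 3.1 applies with $\psi(t)=\int_t^\infty a(s)\,ds$.

Put $q(p,u)=pu-u^2/2-\kappa\mathbf 1_{\{u\ne0\}}$. An LWOO control must maximize $q(\psi(t),\cdot)$ for almost every $t$. The equation $\psi(t)^2=2\kappa$ has finitely many roots, so up to a null set the only candidate is

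$$
u_*(t)=\begin{cases}\psi(t),&\psi(t)^2>2\kappa,\\ 0,&\psi(t)^2\le2\kappa.\end{cases}
$$

This control is indeed optimal. For any admissible pair, integration by parts gives

$$
\Delta_T(x,u)=\int_0^T\big[q(\psi_T,u)-q(\psi_T,u_*)\big]dt .
$$

Let $t_1=\sqrt{2/\kappa}$. For $t_1\le t\le T$, both $|\psi(t)|$ and $|\psi_T(t)|$ are at most $2/t\le\sqrt{2\kappa}$, so the integrand is nonpositive. On $[0,t_1]$ it is at most

$$
\max\{\psi_T^2/2-\kappa,\,0\}-q(\psi_T,u_*),
$$

which tends to zero uniformly as $T\to\infty$. Hence $\limsup_{T\to\infty}\Delta_T(x,u)\le0$. Thus $u_*$ is the unique LWOO control up to a null set, and it prescribes no adjustment after time $t_1$.
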